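# Hardness Results on Hermitian Matrix Rank-One Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ai, Huang and Zhang showed that a positive semidefinite matrix of rank $r\ge3$ splits into $r$ rank-one terms that share equally its inner products with three given Hermitian matrices, except that two of the $3r$ equations may fail. We show that recovering these two equations exactly is NP-hard, even if many more terms are allowed. The *length* of three traceless Hermitian $r\times r$ matrices is the least number of common isotropic vectors whose outer products sum to the identity. A finite length lies between $r$ and $r^2$. We prove that, for rational data and every fixed $0<\varepsilon<1$, it is NP-hard to distinguish length $r$ from a finite length of at least $r^{2-\varepsilon}$. We also prove that deciding whether the length equals $r$ is complete for the existential theory of the reals, both for three Hermitian matrices and for two real symmetric matrices. With one matrix fewer, the answer is always yes. Finally, some rational instances have a complete decomposition but none expressible by radicals.

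**Keywords:** matrix rank-one decomposition, simultaneous hollowization, hardness of approximation, existential theory of the reals.

**Mathematics Subject Classification:** 90C22, 90C60, 15A60, 68Q17.

## 1 Introduction

Sturm and Zhang [11] proved that a real positive semidefinite matrix of rank $r$ is a sum of $r$ rank-one matrices having equal inner products with a given symmetric matrix. Huang and Zhang [8] proved that two Hermitian matrices can be equalized in this way over the complex field. With one more matrix the decomposition becomes partial. The real case is due to Ai and Zhang [2]. In the complex case, Ai, Huang and Zhang [1, Theorem 2.1] construct, for $X\succeq0$ of rank $r\ge3$, a decomposition $X=\sum_{i=1}^r y_iy_i^{\rm H}$ with

$$A_j\bullet y_iy_i^{\rm H}=A_j\bullet X/r \tag{1.1}$$

for all $1\le i\le r$ and $1\le j\le3$, except possibly when $j=3$ and $i\in\{r-1,r\}$. Damm and Faßbender [5] later obtained the same results in the language of *hollow* matrices, that is, matrices with zero diagonal.

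The two exceptions cannot always be removed (Example 1 below). This leaves two natural ways to improve the theorem. One could look for a procedure that satisfies all $3r$ equations whenever that is possible. Failing this, one could try to satisfy all three constraints with somewhat more than $r$ terms. Both seem plausible, since the feasibility of a fixed number of homogeneous quadratic equations can be tested in polynomial time (Barvinok [3]).

In this paper we prove lower bounds against both improvements. The closest earlier hardness result known to us comes from quantum metrology. Yang, Imai and Pezzè [12] express the attainability of the quantum Cramér–Rao bound as a hollowization problem, and Conlon et al. [4] prove that attainability is NP-hard. There the number of matrices grows with the input. We need only three Hermitian matrices, the smallest number for which the question is nontrivial, and we obtain the optimal exponent of inapproximability.

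One ingredient is borrowed: a sparse measure is determined by a few of its power sums. This fact drives recent polynomial-factor hardness proofs for lattice problems, such as OpenAI's for the closest vector problem and that of Hair and Sahai [7]. Guruswami, Ren and Tang [6] make a related use of moment matrices for rank problems. Our main work is to encode the moment conditions in three matrices of almost linear order, so that each atom of a measure costs almost linearly many rank-one terms.

Section 2 states the two main theorems, and Section 3 proves them. Section 4 gives further consequences. The proof of one technical lemma is in Appendix A.

**Notation.** We write $\boldsymbol i$ for the imaginary unit, $\mathcal H^r$ and $\mathcal S^r$ for the Hermitian and real symmetric matrices of order $r$, and $A\bullet X=\operatorname{tr}(AX)$. For $P\succ0$ we put $\|v\|_P^2=v^{\rm H}Pv$. A complex matrix is *rational* if its real and imaginary parts are. Inputs are written in binary, and reductions are deterministic polynomial-time many-one reductions. Points of the plane are written $z=x+\boldsymbol iw$. A *measure* is a finitely supported real signed measure, and its *atoms* are the points of its support.

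## 2 The Main Results

Call an instance $(X;A_1,\dots,A_m)$ with $X\succeq0$ *centered* if $A_j\bullet X=0$ for all $j$. Centering loses nothing in (1.1). Indeed, a decomposition into $r=\operatorname{rank}X$ terms has $y_i^{\rm H}X^\dagger y_i=1$, where $X^\dagger$ is the pseudoinverse, so $A_j$ may be replaced by $A_j-(A_j\bullet X/r)X^\dagger$.

For a centered instance, a decomposition $X=\sum_{i=1}^Ny_iy_i^{\rm H}$ is *balanced* if $y_i^{\rm H}A_jy_i=0$ for all $i,j$. The *length* $\ell(X;A_1,\dots,A_m)$ is the least possible $N$, or $\infty$ if no balanced decomposition exists. For real symmetric instances we require real vectors. All $y_i$ lie in $\operatorname{Range}(X)$, so Carathéodory's theorem for cones gives

$$r\le\ell\le r^2\qquad\text{whenever }\ell<\infty. \tag{2.1}$$

All equations (1.1) can be satisfied exactly when $\ell=r$. The first theorem says that the two ends of (2.1) are hard to tell apart.

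**Theorem 2.1.** *Fix $0<\varepsilon<1$. Given rational traceless $A_1,A_2,A_3\in\mathcal H^r$, it is NP-hard to distinguish between*

$$\ell(I_r;A_1,A_2,A_3)=r\qquad\text{and}\qquad r^{2-\varepsilon}\le\ell(I_r;A_1,A_2,A_3)\le r^2 .$$

Thus, on instances of finite length, the trivial approximation factor $r$ cannot be improved to $r^{1-\varepsilon}$ in polynomial time unless P = NP.

The second theorem gives the exact complexity of the decision problem. The class $\exists\mathbb R$ consists of the problems reducible to the real solvability of systems of polynomial equations and inequalities. It contains NP.

**Theorem 2.2.** *The following problems are $\exists\mathbb R$-complete.*

*(i) Given rational traceless $A_1,A_2,A_3\in\mathcal H^r$, decide whether $\ell(I_r;A_1,A_2,A_3)=r$, that is, whether one unitary similarity makes all three matrices hollow.*

*(ii) Given rational traceless $A_1,A_2\in\mathcal S^r$, decide whether one real orthogonal similarity makes both matrices hollow.*

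By summation over $i$, any $3r-1$ of the equations (1.1) imply the remaining one. So $3r-2$ equations can always be met, by [1], while deciding whether one more can be met is $\exists\mathbb R$-complete.

Two small examples show how $\ell=r$ can fail.

**Example 1.** Pad the matrices of [1, Example 1] with zeros, so that a balanced term $y=(t_1,\dots,t_r)$ must satisfy $|t_1|^2=|t_2|^2$ and $\bar t_1t_2=0$. Then $t_1=t_2=0$, and $I_r$ has infinite length.

**Example 2.** In $\mathbf C^3$, impose $\bar t_1t_2=0$ and $|t_1|^2+|t_2|^2=2|t_3|^2$. The $(1,3)$ entry of $I_3$ vanishes, so at least two terms have $t_1\ne0$. Likewise two other terms have $t_2\ne0$. The vectors $(1/\sqrt2,0,\pm1/2)$ and $(0,1/\sqrt2,\pm1/2)$ show that the length is exactly $4$.

## 3 Proofs of the Main Results

We use one known proposition and four lemmas.

**Proposition 3.1** ([11, 8]). *Over $\mathbb R$ or $\mathbf C$, if $Y\succeq0$ and $A\bullet Y=0$, then $Y$ is a sum of $\operatorname{rank}Y$ matrices $yy^{\rm H}$ with $y^{\rm H}Ay=0$.*

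The first lemma is a form of Naimark's dilation.

**Lemma 3.2.** *Let $(X;A_1,A_2,A_3)$ be centered, and let $X=FF^{\rm H}$, where $F$ has $r$ columns. Then*

$$\ell(I_r;F^{\rm H}A_1F,F^{\rm H}A_2F,F^{\rm H}A_3F)=\max\{r,\ \ell(X;A_1,A_2,A_3)\}.$$

*Proof.* Applying $F$ to a balanced decomposition of $I_r$ gives one of $X$, which proves "$\ge$". Suppose the right side is a finite number $N$. Write $X=YY^{\rm H}$, where the $N$ columns of $Y$, some possibly zero, form a balanced decomposition. Then $Y=[F\ \ 0]U$ for a unitary $U$ of order $N$. The columns of $[I_r\ \ 0]U$ form a balanced decomposition of $I_r$. □

Next we introduce our three matrices. Let $P\succ0$ have order $p$, let $g\in\mathbf C^p$, and put $J=P-gg^{\rm H}$. For $y=(v,u,u',s,s')\in(\mathbf C^p)^3\times\mathbf C^2$, define $\Psi(y)\in\mathcal H^2$ by

$$\lambda^{\rm H}\Psi(y)\lambda=\tfrac12\|\lambda_1v+\lambda_2u\|_P^2+\tfrac12\|\bar\lambda_1v+\bar\lambda_2u'\|_P^2+|\lambda_2s|^2-|g^{\rm H}(\lambda_1v+\lambda_2u)+\lambda_2s'|^2 \tag{3.1}$$

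for $\lambda\in\mathbf C^2$. In particular,

$$\Psi_{11}=v^{\rm H}Jv,\qquad \Psi_{12}=\tfrac12v^{\rm H}Pu+\tfrac12u'^{\rm H}Pv-v^{\rm H}g\,(g^{\rm H}u+s').$$

Since $\Psi(y)$ is linear in $yy^{\rm H}$, it extends to a linear map $X\mapsto\Psi(X)$. Let $A_1,A_2,A_3$ be the matrices of the Hermitian forms

$$\Psi_{11}-\Psi_{22},\qquad\operatorname{Re}\Psi_{12},\qquad\operatorname{Im}\Psi_{12}. \tag{3.2}$$

**Lemma 3.3.** *Suppose $X\succeq0$ and $\Psi(X)=0$. A decomposition of $X$ is balanced for (3.2) if and only if each of its vectors is of one of the following types:*

*(I) $y=(v,zv,\bar zv,0,0)$ with $z\in\mathbf C$ and $v^{\rm H}Jv=0$;*

*(II) $v=0$ and $\Psi_{22}(y)=0$.*

*Proof.* Vectors of both types have $\Psi(y)=0$. Conversely, a balanced decomposition has $\Psi(y_i)=t_iI_2$ for real numbers $t_i$. For each $i$, choose $\lambda\ne0$ that annihilates the last term of (3.1). This shows $t_i\ge0$. Since $\Psi(X)=0$, every $t_i$ is zero, so all four terms of (3.1) vanish at this $\lambda$. If $\lambda_2=0$, we have type (II). Otherwise we have type (I) with $z=-\lambda_1/\lambda_2$. □

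Lemma 3.3 attaches a point of the plane to each term with $v\neq0$. A *planar problem* consists of rational $P,g$ as above, a rational pencil $L(z)=L_0+zL_1+\bar zL_2$ with $p$ columns, and rational $p\times p$ matrices $M_0\succ0$ and $M_1$ such that

$$L_0M_0+L_1M_1+L_2M_1^{\rm H}=0,\qquad\operatorname{tr}(JM_0)=\operatorname{tr}(JM_1)=0. \tag{3.3}$$

A *solution of size $N$* is a list $(z_i,v_i)_{i\le N}$, with repeated points allowed, such that

$$L(z_i)v_i=0,\qquad v_i^{\rm H}Jv_i=0,\qquad\sum_iv_iv_i^{\rm H}=M_0,\qquad\sum_iz_iv_iv_i^{\rm H}=M_1 .$$

**Lemma 3.4.** *From a planar problem and a rational $R>0$, one can compute in polynomial time a rational $X\succeq0$ of order $3p+2$, with $\Psi(X)=0$, such that:*

*(a) a balanced decomposition of $X$ with $N$ terms gives a solution of size at most $N$;*

*(b) a solution of size $N$ with all $|z_i|\le R$ gives a balanced decomposition of $X$ with at most $N+2p+2$ terms.*

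*Proof.* Let $\mathcal U=\{y:L_0v+L_1u+L_2u'=0\}$, and let $\Pi$ be the orthogonal projector onto $\mathcal U_0=\{y\in\mathcal U:v=0\}$. Let $B$ be the block column $(M_0;M_1;M_1^{\rm H};0;0)$. The matrix

$$BM_0^{-1}B^{\rm H}+2R^2\operatorname{tr}(M_0)\,\Pi$$

is positive semidefinite and has first block column $B$. By (3.3), its range lies in $\mathcal U$, and it has $\Psi_{11}=\operatorname{tr}(JM_0)=0$ and $\Psi_{12}=\operatorname{tr}(JM_1)=0$. The unit vectors of the coordinates $s$ and $s'$ lie in $\mathcal U_0$ and have $\Psi_{22}=1$ and $-1$. Add a nonnegative multiple of the outer product of one of them to make $\Psi_{22}=0$. This defines $X$.

(a) All vectors of the decomposition lie in $\mathcal U$. Those with $v\ne0$ are of type (I), so they satisfy $L(z)v=0$. The first block column of $X$ gives the two sums.

(b) Put $y_i=(v_i,z_iv_i,\bar z_iv_i,0,0)$ and $Y=\sum_iy_iy_i^{\rm H}$. The first block column of $Y$ is $B$. Hence the Schur complement $Y-BM_0^{-1}B^{\rm H}$ is positive semidefinite with range in $\mathcal U_0$. Its trace is at most $2\sum_i|z_i|^2\|v_i\|^2\le2R^2\operatorname{tr}M_0$. Therefore $X-Y$ is positive semidefinite with range in $\mathcal U_0$, and $\Psi(X-Y)=0$. Proposition 3.1, applied to the form $\Psi_{22}$, splits it into at most $2p+2$ terms of type (II). □

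The last lemma is the source of the quadratic gap. It provides a curve containing a horizontal line, such that atoms on the line force many atoms on the curve. Here $T_k$ is the Chebyshev polynomial of the first kind.

**Lemma 3.5.** *Let $d,c,\Lambda$ be positive integers and $k=4d+1$. Let $\Gamma$ be the union of the $k$ graphs*

$$w=c+\Lambda\xi\sqrt{1+x^2},\qquad T_k(\xi)=0,$$

*one of which is the line $w=c$. There are a map $\phi:\Gamma\to\mathbf C^k\setminus\{0\}$ and explicit rational $L(z)$, $P\succ0$, $g$ and $\Delta\succ0$ such that:*

*(a) $\operatorname{Null}L(z)$ is spanned by $\phi(z)$ for $z\in\Gamma$, and is zero elsewhere;*

*(b) $\phi^{\rm H}(P-gg^{\rm H})\phi$ equals $-1$ on the line $w=c$ and $0$ on the rest of $\Gamma$;*

*(c) over the $k$ points of $\Gamma$ with abscissa $x$, the sum of $\phi\phi^{\rm H}$ is $\Delta$, and the sum of $z\phi\phi^{\rm H}$ is an affine function of $x$ with explicit rational coefficients;*

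*(d) if a measure $\mu\ge0$ on $\Gamma$ has $N$ atoms, $K$ of them on the line $w=c$, and $\int\phi\phi^{\rm H}d\mu$ is a multiple of $\Delta$, then*

$$N\ge(d+1)\big(\min\{K,d+1\}-5\big).$$

### 3.1 Proof of Theorem 2.1

We reduce from Subset Sum, which is NP-complete [9]: given positive integers $a_1,a_2,\dots$ and $a_*$, is $a_*$ the sum of some of the $a_j$?

Fix an integer $\kappa\ge2$ with $6/(\kappa+2)\le\varepsilon$. Let $Q$ be the maximum of the input size and a sufficiently large constant depending on $\kappa$. Put $d=Q^\kappa$ and $k=4d+1$. Append the items $2^j(a_*+1)$ for $0\le j<\lceil\log_2(2d+2)\rceil$. This does not change the answer, and it makes every element of

$$Z=\{0,1,\dots,2d+1\}\cdot(a_*+1)$$

a subset sum. Let $n\le2Q$ be the new number of items.

Partial sums will be stored as atoms on horizontal lines and carried between them along slanted lines. Only moments are transmitted, so cheating is possible. However, cheating requires many atoms on some line, and Lemma 3.5 makes each of them expensive.

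**Step 1: flows.** For measures on $\mathbb R$, write $\rho\equiv\rho'$ if they agree on all polynomials of degree at most $2d+1$. This relation is translation invariant. By Lagrange interpolation, each measure is equivalent to exactly one measure supported in any given set of $2d+2$ points. In particular,

$$\rho\equiv0\ \text{ and }\ |\operatorname{supp}\rho|\le2d+2\quad\Longrightarrow\quad\rho=0. \tag{3.4}$$

There are $2n$ *arcs*: $e=(j,0)$ with $\alpha_e=0$, and $e=(j,1)$ with $\alpha_e=a_j$, for $1\le j\le n$. We use the integer *heights* $1,\dots,H$, where $H=3n+5$. Heights $1,\dots,4$ are *sinks*, and the others are *active*. Give the arcs distinct heights $c_e\in\{5,\dots,2n+4\}$, and put $c_j=2n+5+j$ for $0\le j\le n$. For an arc $e=(j,\cdot)$, let

$$C_e=\{1,2,3,4,c_e,c_{j-1},c_j\},\qquad\gamma_{e,c}=\prod_{c'\in C_e\setminus\{c\}}\frac1{c-c'}\quad(c\in C_e),$$

and let $\gamma_{e,c}=0$ for $c\notin C_e$. Up to scaling, $(\gamma_{e,c})_c$ is the only measure on $C_e$ that annihilates all polynomials of degree at most $5$. Its signs at $c_e,c_{j-1},c_j$ are $+,-,+$, and $|\gamma_{e,c_j}/\gamma_{e,c_{j-1}}|\ge1/32$. Each active height lies in at least one and at most four of the sets $C_e$.

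Write $\delta_{a_*}\equiv\sum_{s\in Z}\lambda_s\delta_s$ and put

$$\eta=\frac{32^{-n}}{(2d+2)\sum_s|\lambda_s|}\le32^{-n}.$$

Set $\beta_{c_0}=\delta_0$, $\beta_{c_n}=-\eta\delta_{a_*}$, and $\beta_c=0$ at the other heights. A *flow* is a family $\rho=(\rho_e)$ of measures on $\mathbb R$. With $\rho_e^c$ denoting the translate of $\rho_e$ by $\alpha_ec$, its *residual* at an active height is

$$D_c(\rho)=\beta_c+\sum_e\gamma_{e,c}\,\rho_e^c .$$

A pair $(\rho,\pi)$, where $\pi=(\pi_c)$, is *feasible* if all its measures are supported on $\mathbb Z$, and $\pi_c\ge0$ and $\pi_c\equiv D_c(\rho)$ for every active $c$.

*Claim A. If some flow has all its residuals nonnegative at every integer, then $a_*$ is a subset sum.*

The residual at $c_e$ shows that $\rho_e\ge0$ on $\mathbb Z$. At height $c_n$, the mass $-\eta$ at $a_*$ must be offset by a positive atom from an arc $e=(n,\cdot)$. That atom contributes negative mass at $a_*-\alpha_e$ at height $c_{n-1}$, which must be offset in turn. Continuing, we reach height $c_0$, where the only positive contribution on $\mathbb Z$ is at $0$. This proves the claim.

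*Claim B. A feasible pair always exists. If $a_*$ is a subset sum, there is one in which each $\pi_c$ has at most one atom.*

A subset with sum $s$ selects one arc for each $j$. Successively put one positive atom on each selected arc so as to cancel the residual at $c_{j-1}$. The resulting flow has zero residual at $c_0,\dots,c_{n-1}$, and a nonnegative residual with at most one atom at each $c_e$. At $c_n$ its residual is $\theta\delta_s-\eta\delta_{a_*}$ with $\theta\ge32^{-n}$. If $s=a_*$, take $\pi_c=D_c(\rho)$. In general, average these flows over $s\in Z$, and replace $\delta_{a_*}$ by $\sum_s\lambda_s\delta_s$ in the last residual. The choice of $\eta$ makes the result nonnegative. This proves the claim.

**Step 2: the planar problem.** Choose pairwise disjoint sets $G_e\subset(0,1)$, each consisting of $2d+2$ multiples of $1/(2n(2d+2)+1)$. For $t\in G_e$, the *slanted line* $(e,t)$ is $x=t+\alpha_ew$. Its seven points with $w\in C_e$ are its *anchors*. At every integer height, the abscissa of this line has fractional part $t$. Hence distinct slanted lines never meet at an integer height, and no anchor has an integer abscissa.

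We take $L$, $P$ and $g$ to be direct sums of blocks $L_b$, $P_b$ and $g_b$. For each block $b$, the null space of $L_b(z)$ is spanned by a nonzero vector $\phi_b(z)$ on a set $\Gamma_b$, and is zero elsewhere. The *weight* of the block is the function $\omega_b=\phi_b^{\rm H}(P_b-g_bg_b^{\rm H})\phi_b$ on $\Gamma_b$. Put $h(x)=1+x^2+\dots+x^{2d}$. There are four kinds of blocks.

1. *A horizontal block for each height $c$*, on the line $w=c$. It has $\phi_b=(1,x,\dots,x^d)$ if $c$ is active, and $\phi_b=1$ if $c$ is a sink. The equations are $(w-c)v=0$ and $v_{l+1}=xv_l$. We take $P_b=I$ and $g_b=0$, so the weight is $h(x)$ or $1$, respectively.

2. *A slanted block for each line $(e,t)$.* It has $\phi_b=(1,w,w^2)$, with equations $(x-t-\alpha_ew)v=0$ and $v_{l+1}=wv_l$. Let $f_{e,c}$ be the Lagrange quadratics for the three active heights in $C_e$. Take $g_b=0$, and let $P_b\succ0$ be the Gram matrix of the sum of squares
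$$\omega_{e,t}(w)=\sum_{c\in C_e\text{ active}}h(t+\alpha_ec)\,f_{e,c}(w)^2 .$$
At each active anchor this weight equals $h(x)$.

3. *An anchor block for each anchor $z_0$.* It has $\Gamma_b=\{z_0\}$ and $\phi_b=1$, with equation $(z-z_0)v=0$. We take $P_b=3$ and $g_b=2$, so the weight is $-1$.

4. *A curve block for each active $c$*, given by Lemma 3.5 with $\Lambda=k^2H$.

Consecutive zeros of $T_k$ differ by $2\sin(l\pi/k)\sin(\pi/2k)\ge4/k^2$, where $1\le l<k$. So the curves of different curve blocks are disjoint, and each meets the strip $1\le w\le H$ only in its horizontal line. The total dimension is $p=O(nd)$.

A *configuration* is a family of measures $\mu_b$ on $\Gamma_b$ such that

$$\sum_b\omega_b(z)\,\mu_b(\{z\})=0 \tag{3.5}$$

at every point $z$. Its *moments* are the block diagonal matrices $\bigoplus_b\int\phi_b\phi_b^{\rm H}d\mu_b$ and $\bigoplus_b\int z\phi_b\phi_b^{\rm H}d\mu_b$. They satisfy (3.3), by (3.5) and $L_b\phi_b=0$.

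We identify measures on a horizontal line with measures on $\mathbb R$. The *spread* of a measure $\nu$ on $\mathbb R$ over a curve gives mass $\nu(\{x\})$ to each of the $k$ points with abscissa $x$.

Let $\mathcal F_e$ be the span of $h(x+\alpha_ec)$ and $xh(x+\alpha_ec)$ for the active $c\in C_e$. Its dimension is at most $6$, and its members have degree less than $|G_e|$. By linear algebra, choose $G'_e\subseteq G_e$ with $|G'_e|\le6$ such that restriction of $\mathcal F_e$ to $G'_e$ is injective. For active $c$, let $\chi_c$ be the counting measure of $\bigcup_{e:\,c\in C_e}(G'_e+\alpha_ec)$. It has between $1$ and $24$ atoms, all at anchors.

Let $\Theta$ be a large integer, fixed in Step 3. The *reference configuration* is defined as follows.

- A slanted block has mass $\Theta$ at each of its anchors.
- The horizontal block $c$ has mass $\Theta$ at each anchor on its line, plus the measure $\beta_c$.
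- The curve block $c$ has the spread of $h\cdot(\beta_c+\Theta\chi_c)$.
- An anchor block has the mass that makes (3.5) hold. This mass is positive; at an active anchor it is $2\Theta h(x)$ or $\Theta h(x)$.

Let $M_0,M_1$ be the moments of this configuration. They are rational by Lemma 3.5(c), and $M_0\succ0$ for large $\Theta$. This completes the planar problem.

**Step 3: from a feasible pair to a solution.** Let $(\rho,\pi)$ be one of the pairs constructed in Claim B. Choose $\tau_e$ supported in $G'_e$ so that $\rho_e+\tau_e$ annihilates $\mathcal F_e$. Let $\sigma_e\equiv\rho_e+\tau_e$ be supported in $G_e$. Then $\sigma_e$ annihilates $\mathcal F_e$, and

$$\pi'_c:=\pi_c+\sum_e\gamma_{e,c}\tau_e^c\equiv D_c(\sigma).$$

Modify the reference configuration by adding:

- to the slanted block $(e,t)$, the mass $\gamma_{e,c}\sigma_e(\{t\})$ at its anchor of height $c$;
- to the active horizontal block $c$, the measure $\pi'_c-D_c(\sigma)$;
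- to the curve block $c$, the spread of $h\cdot(\pi'_c-\beta_c)$;
- to the horizontal block of a sink $c$, the mass $-\gamma_{e,c}\sigma_e(\{t\})\omega_{e,t}(c)$ at the anchor of $(e,t)$.

These additions preserve (3.5). This is immediate on a sink line. On an active line, the weighted additions sum to $h$ times

$$(D_c(\sigma)-\beta_c)+(\pi'_c-D_c(\sigma))-(\pi'_c-\beta_c)=0 .$$

Elsewhere only curve blocks change, and their weight there is zero.

The additions also preserve the moments of each block. For slanted blocks, $\gamma_{e,\cdot}$ annihilates polynomials of degree at most $5$. For active horizontal blocks, $\pi'_c\equiv D_c(\sigma)$. For curve blocks, $\pi'_c-\beta_c\equiv\sum_e\gamma_{e,c}\sigma_e^c$ annihilates $h$ and $xh$, so Lemma 3.5(c) applies. For sinks, the functions $t\mapsto\omega_{e,t}(c)$ and $t\mapsto t\,\omega_{e,t}(c)$ belong to $\mathcal F_e$.

In the new configuration the terms $\beta_c$ have cancelled, and $\pi_c\ge0$. Every other signed term is located where the reference mass is a positive multiple of $\Theta$. So all the measures are nonnegative for large $\Theta$.

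Whichever subsets are used in Claim B, the positions and total variations of $\rho_e$ and $\pi_c$ are bounded by $2^{\operatorname{poly}(Q)}$. The measures $\tau_e$ and $\sigma_e$ solve rational linear systems of polynomial size. Hence a value of $\Theta$ with polynomially many bits, fixed without knowing a solution of Subset Sum, ensures both nonnegativity and $M_0\succ0$. In the same way we fix a bound $R$ on the moduli of all atoms.

For each point $z$, put $Y_z=\bigoplus_b\mu_b(\{z\})\phi_b(z)\phi_b(z)^{\rm H}$. It is positive semidefinite, its range lies in $\operatorname{Null}L(z)$, and $J\bullet Y_z=0$ by (3.5). Applying Proposition 3.1 to every $Y_z$ gives a solution of size at most $\sum_b|\operatorname{supp}\mu_b|$.

Thus a solution with all $|z_i|\le R$ always exists. If $a_*$ is a subset sum, each curve block has at most $25k$ atoms, and the solution has size $O(nd)$.

**Step 4: from a short solution to a subset.** Take any solution of size $N$. Write $v_i=\bigoplus_b\lambda_{i,b}\phi_b(z_i)$, where the component is zero if $z_i\notin\Gamma_b$. Put $\mu_b=\sum_i|\lambda_{i,b}|^2\delta_{z_i}$. Each $\mu_b$ is nonnegative, has at most $N$ atoms, and has the same moments as its reference measure. In particular, the anchor blocks have their reference masses.

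Let $\Omega$ be the set of points on the active horizontal lines where a curve block has an atom, either in $(\mu_b)$ or in the reference configuration. Put $m=|\Omega|$.

At a point $z\notin\Omega$, at most one block with $g_b\ne0$ has an atom. So $v_i^{\rm H}Jv_i$ has no cross terms between blocks when $z_i=z$, and (3.5) holds at $z$. Curve blocks contribute zero to this equation. It follows that:

- outside $\Omega$, horizontal and slanted blocks have atoms only at anchors;
- at an active anchor outside $\Omega$, the horizontal and slanted masses sum to $2\Theta$.

Call a slanted line *clean* if it misses $\Omega$. At most $m$ slanted lines are not clean. On a clean line $(e,t)$, the difference between $\mu_b$ and its reference measure is supported on the seven anchors. It annihilates $1,w,\dots,w^4$ and $zw^4$, hence also $w^5$. So it is a multiple of $(\gamma_{e,c})_c$. Call the multiplier $\sigma_e(\{t\})$, and put $\sigma_e(\{t\})=0$ if the line is not clean.

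For active $c$, let $\mu_c$ be the measure of the horizontal block, and let $\iota_c$ be the counting measure of the anchors on its line. Define

$$\pi_c=\mu_c-\Theta\iota_c+\sum_e\gamma_{e,c}\sigma_e^c .$$

The moment conditions give $\pi_c\equiv D_c(\sigma)$. By the two facts above, $\pi_c$ has atoms only in $\Omega$ and at anchors of lines that are not clean. So it has at most $2m$ atoms. At integers it agrees with $\mu_c$, and is therefore nonnegative.

Define a flow $\rho$ by $\gamma_{e,c_e}\rho_e^{c_e}=\pi_{c_e}$. Then $\rho_e\equiv\sigma_e$, and $\rho_e$ has at most $2m$ atoms. For each active $c$, the measure $D_c(\rho)-\pi_c$ is equivalent to zero and has at most $1+8m+2m$ atoms. If $m\le d/5$, it vanishes by (3.4), and Claim A shows that $a_*$ is a subset sum.

Suppose now that $a_*$ is not a subset sum. Then $m>d/5$. There are $3n+1\le4n$ active lines, and the reference configuration accounts for at most $25$ points of $\Omega$ on each. So some curve block has at least $d/(20n)-25$ atoms on its line. Since $d\ge1200n$, Lemma 3.5(d) gives

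$$N\ge(d+1)\Big(\frac d{20n}-30\Big)\ge\frac{d^2}{40n}.$$

**Step 5: the final instance.** Let $X$ be given by Lemma 3.4. Its length is always finite. It is $O(nd)$ if $a_*$ is a subset sum, and at least $d^2/(40n)$ otherwise.

Rational Cholesky elimination writes $X$ as a combination of at most $3p+2$ rational outer products with positive rational coefficients. Each coefficient is a sum of $O(\log Q)$ rational squares. To find them, write it as an integer divided by a square, and repeatedly subtract the largest possible square from the integer. Each subtraction roughly halves the bit length.

Hence we can compute a rational $F$ with $X=FF^{\rm H}$ and $O(nd\log Q)$ columns. Add zero columns until there are $r=Q^2d$, and apply Lemma 3.2. The matrices $F^{\rm H}A_jF$ are rational and traceless. If $a_*$ is a subset sum, their length is $r$. Otherwise it is finite and at least

$$\frac{d^2}{80Q}\ge Q^{2\kappa-2}=r^{2-6/(\kappa+2)}\ge r^{2-\varepsilon}.$$

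The upper bound $r^2$ follows from (2.1). □

### 3.2 Proof of Theorem 2.2

Both problems ask for a real solution of polynomial equations, so they lie in $\exists\mathbb R$. We prove hardness for $\mathbb F=\mathbf C$ and $\mathbb F=\mathbb R$ together. The notation of Subsection 3.1 is no longer in force.

It is $\exists\mathbb R$-complete to decide whether integer polynomials of degree at most two have a common zero in the unit ball [10, Lemma 3.9]. Homogenize with a variable $x_0$, and add the equation $x_0^2=x_1^2+\dots+x_{q-1}^2$. Here we include between one and four slack variables, so that $4$ divides $q$. The question is now whether some real quadratic forms have a common nonzero real zero.

List integer matrices of these forms. If $\mathbb F=\mathbf C$, append all the matrices $\boldsymbol i(e_ae_{a'}^{\rm T}-e_{a'}e_a^{\rm T})$; a Hermitian matrix orthogonal to all of these is real. Call the whole list $C_1,\dots,C_{d-1}$. The system is solvable if and only if

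$$\text{some rank-one orthogonal projector }E\text{ on }\mathbb F^q\text{ has }C_a\bullet E=0\text{ for all }a. \tag{3.6}$$

Put $W_0=I$ and $b_0=1$. For $1\le a<d$, put $W_a=C_a+\kappa I$ and $b_a=\kappa$, where the positive integer $\kappa$ is large enough that $W_a\succ0$ and $\operatorname{tr}W_a>\kappa$. Let

$$W(t)=\sum_{a=0}^{d-1}t^{2a}W_a,\qquad b(t)=\sum_{a=0}^{d-1}t^{2a}b_a .$$

For the *nodes* $t=0,1,\dots,2d+1$, put $c_t=\binom{2d+1}t$, $\phi_t=(1,t,\dots,t^d)^{\rm T}$, and

$$\nu_t=\begin{cases}c_t\,b(t),&t\text{ odd},\\ c_t\,(\operatorname{tr}W(t)-b(t)),&t\text{ even}.\end{cases}$$

All $\nu_t$ are positive.

Let $r=(d+1)q+2d+2$. Write vectors of $\mathbb F^r$ as $y=(\xi_0,\dots,\xi_d,\zeta)$ with $\xi_a\in\mathbb F^q$ and $\zeta\in\mathbb F^{2d+2}$. Embed them in the space of Lemma 3.3 by

$$v=(\xi_0,\dots,\xi_{d-1},\zeta),\qquad u=u'=(\xi_1,\dots,\xi_d,(t\zeta_t)_t),\qquad s=s'=0 .$$

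Take

$$P=W_0\oplus\dots\oplus W_{d-1}\oplus\operatorname{diag}\big((\nu_t+1)^2-\nu_t\big),\qquad g=\big(0,\dots,0,(\nu_t+1)_t\big),$$

$$X=\Big(\sum_{t\text{ even}}c_t\,\phi_t\phi_t^{\rm T}\otimes I_q\Big)\oplus I_{2d+2}\succ0,$$

and restrict the forms (3.2) to $\mathbb F^r$. In the real case $\operatorname{Im}\Psi_{12}$ vanishes identically, so only two real symmetric matrices remain.

The measure $\sum_t(-1)^tc_t\delta_t$ annihilates all polynomials of degree at most $2d$, and up to scaling it is the only such measure on the nodes. As $\deg b\le2d-2$, we obtain

$$\Psi(X)=\sum_t(-1)^tc_t\,b(t)\begin{bmatrix}1&t\\t&t^2\end{bmatrix}=0 .$$

So Lemma 3.3 applies. A vector of type (II) has $\Psi_{22}=\xi_d^{\rm H}W_{d-1}\xi_d=0$, and is therefore zero. A nonzero vector of type (I) has $\zeta\ne0$, since otherwise $v^{\rm H}Jv=v^{\rm H}Pv>0$. Hence its point $z$ is a node $t$, and

$$y=(\phi_t\otimes\xi,\ \zeta_te_t),\qquad\xi^{\rm H}W(t)\xi=\nu_t|\zeta_t|^2 . \tag{3.7}$$

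Given a balanced decomposition, let $Y_t$ be the sum of $\xi\xi^{\rm H}$ over the terms at node $t$. Comparison with $X$ shows that the outer products of the vectors $(\xi,\zeta_t)$ at this node sum to $Y_t\oplus1$. So the node carries at least $\operatorname{rank}Y_t+1$ terms, and $W(t)\bullet Y_t=\nu_t$. The same comparison gives

$$\sum_tt^lY_t=\sum_{t\text{ even}}c_tt^lI_q\qquad(0\le l\le2d).$$

Therefore, for some Hermitian $E$,

$$Y_t=c_tE\quad(t\text{ odd}),\qquad Y_t=c_t(I-E)\quad(t\text{ even}). \tag{3.8}$$

The odd nodes give $W(t)\bullet E=b(t)$ for $d+1$ values of $t^2$. Hence $W_a\bullet E=b_a$ for all $a$, that is, $\operatorname{tr}E=1$ and $C_a\bullet E=0$. The number of terms is at least

$$2d+2+(d+1)\big(\operatorname{rank}E+\operatorname{rank}(I-E)\big).$$

If there are only $r$ terms, $E$ must be a projector, and (3.6) holds.

Conversely, given $E$ as in (3.6), define $Y_t$ by (3.8). Apply Proposition 3.1 to $Y_t\oplus1$ and the matrix $W(t)\oplus(-\nu_t)$. Through (3.7), this gives a balanced decomposition of $X$ with exactly $r$ terms.

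It remains to replace $X$ by $I_r$. Write each integer $1\le j\le2d+1$ as a sum of four squares, by exhaustive search. Quaternion multiplication then gives an integer $4\times4$ matrix $O$ with $OO^{\rm T}=jI_4$. Products, inverses and direct sums of these matrices give rational $q\times q$ matrices $F_t$ with $F_tF_t^{\rm T}=c_tI_q$. Then

$$F=[\phi_t\otimes F_t]_{t\text{ even}}\oplus I_{2d+2}$$

is rational and invertible, with $X=FF^{\rm T}$. The matrices $F^{\rm T}A_jF$ form the required instance. □

## 4 Theoretical Implications

### 4.1 Decompositions by radicals

The construction in [1] reaches $3r-2$ equations by solving polynomial equations of degree at most four. No procedure of that kind can reach all $3r$, whatever its running time.

**Theorem 4.1.** *There are three rational Hermitian matrices that can be made hollow by a common unitary similarity, but not by one whose entries are expressible by radicals over $\mathbb Q$. The same holds for two rational symmetric matrices and real orthogonal similarities.*

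*Proof.* Apply the construction of Subsection 3.2, with $q=8$, to the homogeneous system

$$x_0x_2=x_1^2,\quad x_0x_3=x_1x_2,\quad x_2x_3=x_0x_1+x_0^2,\quad100x_0^2=x_1^2+\dots+x_7^2 .$$

It has nonzero real solutions, and in each of them $x_1/x_0$ is the real root $\theta\approx1.167$ of $t^5-t-1$. In a balanced decomposition with $r$ terms, $Y_1=c_1E$ has rank one. So some term at node $1$ has $\xi$ equal to a nonzero multiple of a solution. Hence $\theta$ lies in the field generated by the entries of the similarity. The polynomial $t^5-t-1$ has Galois group $S_5$, so $\theta$ is not expressible by radicals. □

### 4.2 The real case and the scope of the bounds

**Theorem 4.2.** *Theorem 2.1 also holds for three real symmetric matrices and real decompositions.*

*Proof.* Regard the three Hermitian forms on $\mathbf C^r$ as real quadratic forms on $\mathbb R^{2r}$. A real balanced decomposition of $I_{2r}$ is a complex one of $2I_r$. Conversely, replacing each vector $y$ of a complex balanced decomposition of $I_r$ by the pair $y,\boldsymbol iy$ gives a real one of $I_{2r}$. So the real length lies between $\ell$ and $2\ell$. Apply Theorem 2.1 with $\varepsilon/2$, taking $Q$ large enough that $r^{2-\varepsilon/2}\ge(2r)^{2-\varepsilon}$. □

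Adding zero matrices extends the results to any larger fixed number of constraints. Together with [11, 8], Theorem 2.2 therefore classifies the problem for every fixed number $m$ of matrices. A complete decomposition always exists for $m\le1$ over $\mathbb R$ and for $m\le2$ over $\mathbf C$. For every larger $m$, deciding its existence is $\exists\mathbb R$-complete.

Two questions are not settled here. We have not proved the gap of Theorem 2.1 for *two* real symmetric matrices. Also, our results concern exact equations, and they give no lower bound for decompositions that satisfy (1.1) only to a fixed numerical tolerance.

## A Proof of Lemma 3.5

For a point $z=x+\boldsymbol iw$, write

$$\zeta=x+\boldsymbol i=|\zeta|e^{\boldsymbol i\theta}\quad(0<\theta<\pi),\qquad\xi=\frac{w-c}{\Lambda|\zeta|}.$$

Then $z\in\Gamma$ if and only if $T_k(\xi)=0$. We index the coordinates of $\mathbf C^k$ by $0,\dots,k-1$.

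*Part (a).* Define a matrix $S(x)$, affine in $x$, by

$$(S(x)v)_0=\bar\zeta v_1,\qquad(S(x)v)_j=\tfrac12(\zeta v_{j-1}+\bar\zeta v_{j+1})\quad(1\le j<k),$$

where $v_k=0$. Put $L(z)=(w-c)I-\Lambda S(x)$. By the Chebyshev recurrence, $L(z)v=0$ is equivalent to $v_j=v_0e^{\boldsymbol ij\theta}T_j(\xi)$ for all $j<k$, together with $v_0T_k(\xi)=0$. So (a) holds with $\phi_j=e^{\boldsymbol ij\theta}T_j(\xi)$.

*Part (b).* Let $J$ be diagonal, with $kJ_{00}=-(2k-1)$ and $kJ_{jj}=4-2(-1)^j$ for $j\ge1$. Take $g=2e_0$ and $P=J+gg^{\rm H}\succ0$.

On $\Gamma$, write $\xi=\cos\psi$, so that $e^{2\boldsymbol ik\psi}=-1$. Pairing $j$ with $k-j$ gives $\sum_{j=1}^{k-1}\cos2j\psi=0$. Since $k$ is odd, $\sum_{j=1}^{k-1}(-1)^j=0$. Hence

$$k\,\phi^{\rm H}J\phi=-(2k-1)+\sum_{j=1}^{k-1}\big(2-(-1)^j\big)(1+\cos2j\psi)=-\operatorname{Re}\sum_{j=0}^{k-1}(-e^{2\boldsymbol i\psi})^j .$$

The number $-e^{2\boldsymbol i\psi}$ is a $k$th root of unity, and it equals $1$ exactly when $\xi=0$. This proves (b).

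*Part (c).* The discrete orthogonality of $T_0,\dots,T_{k-1}$ on the zeros of $T_k$ gives

$$\sum\phi\phi^{\rm H}=\Delta:=\operatorname{diag}(k,k/2,\dots,k/2).$$

Since $(w-c)\phi=\Lambda S(x)\phi$, we also have

$$\sum z\phi\phi^{\rm H}=(x+\boldsymbol ic)\Delta+\boldsymbol i\Lambda S(x)\Delta .$$

*Part (d).* Subtract from $\mu$ a multiple of the counting measure of the $k$ points of $\Gamma$ with $x=0$, so that the difference $\mu'$ satisfies $\int\phi\phi^{\rm H}d\mu'=0$. Put $\nu=T_{k-1}(\xi)\mu'$. We first show that

$$\int e^{2\boldsymbol ia\theta}\,\xi^{2l}\,d\nu=0\qquad(|a|\le d,\ 0\le l\le d). \tag{A.1}$$

By conjugation we may assume $a\ge0$. Put $E=k-1-2a$, an even number with $E\ge2d$. Let $U_j$ be the Chebyshev polynomials of the second kind. For $0\le j\le E/2$, the addition formulas give

$$T_{j+2a}=T_{k-1}U_{E-j}\ \text{ on the zeros of }T_k,\qquad 2T_jU_{E-j}=U_E+U_{E-2j}.$$

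The $(j+2a,j)$ entry of $\int\phi\phi^{\rm H}d\mu'=0$ therefore reads

$$\int e^{2\boldsymbol ia\theta}\big(U_E(\xi)+U_{E-2j}(\xi)\big)\,d\nu=0 .$$

As $j$ runs from $0$ to $E/2$, these polynomials span all even polynomials of degree at most $E$. This proves (A.1).

On the line $\xi=0$ we have $T_{k-1}(0)=1$. So there $\nu$ is a positive measure with $K$ atoms minus one point mass. Distinct points of the line have distinct values of $e^{2\boldsymbol i\theta}$. By the Vandermonde factorization, the Toeplitz matrix

$$V=\Big[\int_{\xi=0}e^{2\boldsymbol i(a-a')\theta}\,d\nu\Big]_{a,a'=0}^d$$

has rank at least $\min\{K,d+1\}-1$.

Now form the block matrix $\mathcal V=[\mathcal V_{l,l'}]_{l,l'=0}^d$ with blocks

$$\mathcal V_{l,l'}=\Big[\int_{\xi\ne0}e^{2\boldsymbol i(a-a')\theta}\,\xi^{2(l+l'-d)}\,d\nu\Big]_{a,a'=0}^d .$$

By (A.1), $\mathcal V_{l,l'}=0$ when $l+l'>d$, and $\mathcal V_{l,l'}=-V$ when $l+l'=d$. Reversing the order of the block columns makes $\mathcal V$ block triangular, so $\operatorname{rank}\mathcal V\ge(d+1)\operatorname{rank}V$.

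On the other hand, each atom of $\nu$ off the line contributes a rank-one matrix to $\mathcal V$, and there are at most $N+k-1=N+4d$ such atoms. Therefore

$$N+4d\ge(d+1)\big(\min\{K,d+1\}-1\big),$$

which implies (d). □
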